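# Integration Without a Grid: Semialgebraic Volumes by Hashing and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set described by polynomial inequalities can have doubly exponentially small volume. Neither sampling nor a grid with polynomially many bits per coordinate can then measure it. We give a randomized algorithm that approximates the volume of any such subset of the unit cube within a factor of $1\pm\epsilon$. It runs in polynomial time with an oracle for sentences over the reals with four quantifier blocks, whatever the dimension. This extends Stockmeyer's approximate counting theorem to volumes, for which only additive versions were known. As a consequence, volumes and probabilities conditioned on rare events can be approximated with relative error in polynomial space.

## 1 Introduction

Many quantities in statistics, verification and geometry are volumes of *semialgebraic* sets, that is, sets defined by polynomial inequalities. The complexity of the corresponding discrete problem is well understood. Stockmeyer [20] showed that counting with small *relative* error can be done with a bounded number of quantifier alternations, and so lies in the polynomial hierarchy.

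We ask whether the same holds for volumes, with real quantifiers in place of Boolean ones. Koiran [12] and Karpinski and Macintyre [11] proved such a theorem for *additive* error. Additive error says nothing about a small set, however, and a semialgebraic set in $n$ dimensions can have volume $2^{-2^{\Omega(n)}}$. Other methods meet the same obstacle. Random walks [7] give relative error for convex bodies, given a ball inside the body. Semidefinite relaxations [10] converge to the volume but give no useful relative guarantee. Hashing has been applied to linear real arithmetic, either with additive error [6] or with an exact integrator for the continuous part [3]. Lairez, Mezzarobba and Safey El Din [14] compute the volume of a fixed set in time nearly linear in the number of digits. Their method solves differential equations whose size can be exponential in the dimension, and a relative approximation may need exponentially many digits. To our knowledge, it has remained open whether relative approximation is possible even in polynomial space.

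We answer both questions positively. With probability $1-\delta$, our algorithm approximates the volume within a factor of $1\pm\epsilon$. Its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$, given an oracle for the fourth level of the real polynomial hierarchy [18]. We assume no convexity, smoothness or lower bound on the volume, and the polynomials may have exponential degree. An oracle for at least the first level is necessary.

Our starting point is the `WISH` algorithm of Ermon, Gomes, Sabharwal and Selman [8]. It recovers a weighted sum over bit strings from maxima taken under growing numbers of random parity constraints. To use it, we need a quadrature rule with small relative error, and we need to index its nodes by short bit strings. We obtain the rule by clustering nodes around *complex* critical values of the slices of the set. These nodes are algebraic numbers that may agree in exponentially many digits, so parity constraints cannot be applied to them directly. We therefore use the idea of [8] a second time, to turn each node into a short code.

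We call the algorithm **SL**ice-**A**nd-**S**um-by-**H**ashing (`SLASH`). Several of its ingredients are borrowed. Slicing between critical values, and treating slice volumes as periods, come from [14], and the smoothing of the boundary is standard [2]. Controlling real sets through complex discs is the theme of [5]. Our bound on the growth of periods rests on a classical estimate from Hodge theory [9, 19, 17]. The codes use the isolation argument of Valiant and Vazirani [21], and they resemble the multiscale tests for Hamming distance of Kushilevitz, Ostrovsky and Rabani [13]. The main new step is the quadrature rule (Lemma 1), which has a description of polynomial size with two quantifier blocks in every dimension.

## 2 Problem Statement and Assumptions

Let $f_1,\dots,f_k\in\mathbb Z[x_1,\dots,x_n]$ be given by arithmetic circuits with gates $+,-,\times$. Let $S$ be the set of points of $[0,1]^n$ that satisfy a given Boolean combination of sign conditions on the $f_i$. We assume that all $x_i$ and $1-x_i$ occur among the $f_i$, and we write $s$ for the input length. The goal is a number $\widehat W$ with
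$$|\widehat W-\operatorname{vol}(S)|\le\epsilon\operatorname{vol}(S).$$
The output is a floating point number whose exponent is written in binary.

A $\Sigma_q$ formula is a first-order formula over $(\mathbb R,+,\times,<)$ with $q$ alternating quantifier blocks, the first of them existential. A $\Pi_q$ formula is the negation of one.

**Assumption:** An oracle decides the truth of $\Sigma_4$ sentences. By binary search, it can also maximize an integer objective with polynomially many bits under $\Sigma_4$ constraints.

### 2.1 Inference in Continuous Models

The conditional probability of one semialgebraic event given another is a ratio of two volumes. When the conditioning event is rare, additive estimates of the two volumes do not determine the ratio.

Similarly, consider a model with parameters $x\in[0,1]^n$ and polynomial outcome probabilities $p_i(x)$. If outcome $i$ is observed $u_i$ times, the marginal likelihood under a uniform prior is
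$$\int_{[0,1]^n}\prod_i p_i(x)^{u_i}\,dx=\operatorname{vol}\Big\{(x,t)\in[0,1]^{n+1}: t\le\prod_i p_i(x)^{u_i}\Big\}.$$
Repeated squaring makes this an instance of our problem even when the counts $u_i$ are written in binary.

### 2.2 Limits of Grids

The set $\{0<x_1<1/2,\ 0<x_{i+1}<x_i^2 \text{ for } i<n\}$ has positive volume at most $2^{-2^{n-1}}$. A uniform grid needs exponentially many bits per coordinate to meet it. In general, most of the volume may lie in a thin curved region whose location is not known in advance.

The formulas of [11, 12] work uniformly in real parameters, which is impossible for relative error (see also [4]). For example, the part of the unit square with $xy<t$ has area $t(1+\ln(1/t))$. No semialgebraic function of $t$ stays within a constant factor of this as $t\to0$.

## 3 Preliminaries

We use three known results. The first concerns parity constraints. For uniformly random $A\in\{0,1\}^{i\times\ell}$ and $v\in\{0,1\}^i$, call $H=\{u: Au=v \bmod 2\}$ a *random cell of level $i$*. The events $u\in H$ have probability $2^{-i}$ and are pairwise independent.

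**Proposition 1** ([8], Theorem 1 and Section 5.3). *Let $\widehat w:\{0,1\}^r\to\mathbb Z_{\ge0}$. With probability at least $1-\delta$, `WISH` approximates $\sum_c\widehat w(c)$ within a factor of $1+\epsilon$. It makes $\operatorname{poly}(r,1/\epsilon,\log(1/\delta))$ queries. Each asks for the maximum of $\widehat w(c^{1})\cdots\widehat w(c^{L})$ under parity constraints on $(c^1,\dots,c^L)$, where $L=O(1/\epsilon)$.*

Call a formula *short* if its length is polynomial in the input length and the number of bits of accuracy. Call a positive number *moderate* if it lies between $2^{-2^{\mathrm{poly}}}$ and $2^{2^{\mathrm{poly}}}$, for a fixed polynomial in the same parameters. Products of polynomially many moderate numbers are moderate, and so are their powers with exponent $2^{\mathrm{poly}}$.

Short $\Sigma_1$ formulas can express bits, parity constraints, integers in binary, powers $2^e$ with $e$ in binary, and values and derivatives of circuits at complex points. Conjunctions and disjunctions of $\Sigma_q$ formulas are again $\Sigma_q$, with essentially additive length, and likewise for $\Pi_q$.

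**Proposition 2** ([16]; [2], Theorem 14.16 and Remark 13.10). *Fix $q$. A subset of $\mathbb R$ defined by a short formula with $q$ blocks has at most $2^{\mathrm{poly}}$ boundary points, and the nonzero ones have moderate absolute value. Sentences with $q$ blocks can be decided in polynomial space.*

The first statement combines quantifier elimination with Cauchy's root bound. It implies that a finite positive supremum or infimum with such a definition is moderate.

For the third result, let $X_z\subset\mathbb{CP}^m$, $m\ge2$, be a holomorphic family of smooth hypersurfaces of degree $D$ over a disc $|z-z_0|<\rho$. Parallel transport identifies their primitive cohomology groups in the middle degree $m-1$. For a class $\alpha$, the *Hodge norm* $\|\alpha\|_z$ is the $L^2$ norm of its harmonic representative on $X_z$ in the Fubini–Study metric. See [22] for background.

**Proposition 3** (cf. [9, 19, 17]). *If $|z-z_0|\le\rho/2$, then $\|\alpha\|_{z_0}\le\exp(2mD^{m/2})\,\|\alpha\|_z$.*

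The factor does not depend on the coefficients of the family. Since its size matters here, the Appendix recalls the proof.

## 4 The `SLASH` Algorithm

We first explain where the nodes should go. Fix some coordinates, and let $V(z)$ be the volume of the slice on which the next coordinate equals $z$. A Riemann sum for $\int V$ can fail because $V$ has a narrow spike. The function $t^2/((z-c)^2+t^2)$ suggests a remedy: its spike of width $t$ at $c$ is revealed by the complex singularities $c\pm it$. We will show that every very narrow spike of significant height is close to a complex value of $z$ at which the slice is singular. These values have short existential descriptions, so we can refine the partition around them.

**Nodes and weights.** Assume that no $f_i$ is the zero polynomial. Let $F=\prod_i f_i^2$, which has degree at most $d_0=2s2^s$. Let $D$ be the least power of two with $D\ge d_0+n+1$. For a small $\eta>0$, put
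$$g=F-\eta\Big(1+\sum_{i=1}^n x_i^D\Big),\qquad \Omega=S\cap\{g>0\}.$$
For $0\le j<n$, $a\in[0,1]^j$ and $m=n-j-1$, the *critical values* over $a$ are
$$C(a)=\{z\in\mathbb C:\ \exists y\in\mathbb C^m,\ g(a,z,y)=0,\ \nabla_y g(a,z,y)=0\}.$$
Up to constants, the leading forms of these $m+1$ equations in $(z,y)$ are $z^D+\sum_i y_i^D$ and the $y_i^{D-1}$. They have no common nontrivial zero. By Bézout's theorem, the system has at most $D^n$ solutions for every $a$.

For integers $M$ and $E$, partition $[0,1]$ at the points
$$Y(a)=[0,1]\cap\{\operatorname{Re}c+u2^{-e}:\ c\in C(a)\cup\{0\},\ u,e\in\mathbb Z,\ |u|\le M,\ 0\le e\le E\}.$$
The nodes and their weights are
$$\mathcal N=\{x\in\Omega:\ x_j\in Y(x_1,\dots,x_{j-1})\text{ for all }j\},\qquad w(x)=\prod_{j=1}^n(x_j^+-x_j),$$
where $x_j^+$ is the successor of $x_j$ in $Y(x_1,\dots,x_{j-1})$. The parameters $\eta,M,E$ are fixed in the proof of Lemma 1.

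**Codes.** Let $Z\subset\mathbb R$ be the set of all coordinates of all nodes. By Proposition 2, there is an integer $K=2^{\mathrm{poly}}$ such that $|Z|\le K$ and all nonzero distances in $Z$ lie in $[2^{-K},2^K]$. In particular, $|\mathcal N|\le K^n$.

A *test* is a triple of integers $(j,e,h)$ with $1\le j\le n$, $|e|\le K$ and $0\le h<4K$. We write tests as strings of a polynomial length $\ell$. The *profile* of a node $x$ is the set of tests
$$P(x)=\{(j,e,h):\ \exists z\in Z,\ h2^e\le z-x_j<(h+1)2^e\}\subseteq\{0,1\}^\ell .$$
It records what $x$ sees around itself at every scale. Distinct nodes have distinct profiles, but profiles can be exponentially large.

To compress them, draw independent random cells $H_{i,t}$ of level $i$, for $1\le i\le\ell+1$ and $1\le t\le T$. The *sketch* of $x$ relative to a node $y$ is the table of bits
$$\operatorname{sk}(x\mid y)_{i,t}=\max_{u\in H_{i,t}}\mathbf 1[\,u\in P(x)\,\triangle\,P(y)\,],$$
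where an empty maximum is $0$. These are the kind of maxima from which `WISH` would estimate $|P(x)\triangle P(y)|$. We keep the whole table. It turns out that any node with the same table is at most half as far from $x$ as $y$ is, measured by profiles.

Let $y_0$ be the lexicographically least node. For $j=0,\dots,\ell$, put
$$c_j=\operatorname{sk}(x\mid y_j),\qquad y_{j+1}=\text{the least node $z$ with }\operatorname{sk}(z\mid y_j)=c_j. \tag{1}$$
The *code* of $x$ is $\operatorname{code}(x)=(c_0,\dots,c_\ell)$.

> **Algorithm 1** `SLASH`$(S,\epsilon,\delta)$
>
> 1. Using the oracle, eliminate every $f_i$ that is identically zero. If $S$ has empty interior, return $0$.
> 2. Write the formulas for $\mathcal N$ and $w$ given by Lemma 1, with $b=\lceil\log_2(8/\epsilon)\rceil$.
> 3. Set $T\leftarrow\lceil24\ln(2K^{3n}/\delta)\rceil$ and sample the cells $H_{i,t}$.
> 4. Find the integer $p$ with $2^p\le\max_{x\in\mathcal N}w(x)<2^{p+1}$.
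> 5. Set $\theta\leftarrow2^{\,p-\lceil\log_2(8K^n/\epsilon)\rceil}$.
> 6. Define $\widehat w(c)=\max\{\lfloor w(x)/\theta\rfloor: x\in\mathcal N,\ \operatorname{code}(x)=c\}$.
> 7. Return $\theta\cdot$`WISH`$(\widehat w,\epsilon/8,\delta/2)$.

**Remark 1.** The algorithm handles only formulas and bit strings. It never writes down a node.

**Remark 2.** Eliminating the variables one at a time can square the degrees at each step. Here every coordinate of a node refers to a single critical point of a slice of the original polynomial $g$. This keeps the description short and the number of blocks independent of $n$.

## 5 Analysis

Throughout, $\epsilon,\delta\in(0,1)$ and $W=\sum_{x\in\mathcal N}w(x)$.

### 5.1 Estimating the Volume

**Theorem 1.** *Algorithm 1 runs in time $\operatorname{poly}(s,1/\epsilon,\log(1/\delta))$ with an oracle for $\Sigma_4$ sentences. With probability at least $1-\delta$, its output $\widehat W$ satisfies $|\widehat W-\operatorname{vol}(S)|\le\epsilon\operatorname{vol}(S)$.*

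We need one lemma about the quadrature rule and one about the codes. Both are proved in the Appendix.

**Lemma 1.** *Suppose that $\operatorname{vol}(S)>0$ and no $f_i$ is zero. Given $b\ge1$, one can choose $\eta,M,E$ and construct, in time $\operatorname{poly}(s,b)$, a $\Sigma_1$ formula for the finite set $\mathcal N$ and a $\Sigma_2$ formula for the graph of $w$, such that*
$$|W-\operatorname{vol}(S)|\le2^{-b}\operatorname{vol}(S).$$

**Lemma 2.** *Let $\mathcal N$ be any nonempty finite set defined by a short $\Sigma_1$ formula, and let $T$ be as in Algorithm 1. Then $\operatorname{code}$ is injective on $\mathcal N$ with probability at least $1-\delta/2$. For every choice of the cells, a $\Sigma_4$ formula for its graph can be constructed in polynomial time.*

*Proof of Theorem 1.* The questions in line 1 have at most two quantifier blocks. A semialgebraic set has volume zero exactly when its interior is empty, so we may assume that $\operatorname{vol}(S)>0$.

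By Lemma 1, $\mathcal N$ is nonempty. Its weights form a finite set with a short definition, so they are moderate by Proposition 2. Hence $p$ has polynomially many bits, and binary search finds it with $\Sigma_2$ queries. The values of $\widehat w$ also have polynomially many bits.

Consider a query made by `WISH`. Its maximum is at least an integer $v\ge1$ exactly when there are nodes $x^1,\dots,x^L$, strings $c^1,\dots,c^L$ satisfying the parity constraints, and nonnegative integers $v_1,\dots,v_L$ such that
$$\operatorname{code}(x^i)=c^i\quad\text{and}\quad v_i\theta\le w(x^i)\quad\text{for all }i,\qquad v_1\cdots v_L\ge v.$$
By the two lemmas, this is a $\Sigma_4$ sentence of polynomial length. Binary search on $v$ answers the query, which proves the bound on the running time.

With probability at least $1-\delta$, the code is injective and `WISH` succeeds. In that case $\theta\sum_c\widehat w(c)=\sum_{x}\theta\lfloor w(x)/\theta\rfloor$. Rounding loses at most $\theta K^n\le\epsilon2^p/8\le\epsilon W/8$. Combining this with Lemma 1 and Proposition 1 gives
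$$1-\epsilon\le\frac{(1-\epsilon/8)^2}{1+\epsilon/8}\le\frac{\widehat W}{\operatorname{vol}(S)}\le(1+\epsilon/8)^2\le1+\epsilon.\qquad\square$$

### 5.2 Counting Real Solutions

Lines 3 to 7 do not depend on how $\mathcal N$ and $w$ were built. Taking $w=1$, after one query to test for emptiness, gives the following.

**Theorem 2.** *Given a $\Sigma_1$ formula with finitely many real solutions, their number can be approximated within a factor of $1\pm\epsilon$, with the same time bound, oracle and success probability as in Theorem 1.*

### 5.3 Improving the Precision

If we measure space instead of time, then the oracle and the randomness can be removed, and the dependence on $1/\epsilon$ becomes polylogarithmic.

**Theorem 3.** *The volume of $S$ can be computed deterministically with relative error $2^{-b}$ in space $\operatorname{poly}(s,b)$, and hence in time $2^{\operatorname{poly}(s,b)}$.*

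Theorems 1 and 3 apply in particular to the conditional probabilities and marginal likelihoods of Section 2.1. A recent preprint of Meiburg [15] places real sentences with any fixed number of blocks in the counting hierarchy. Combined with Theorem 1, this puts volume approximation there too. None of our proofs depends on it.

### 5.4 Weaker Oracles

Lines 1, 2 and 4 are deterministic and need only a $\Sigma_2$ oracle. Since $2^p\le W\le2^{p+1}K^n$, they already determine $\log\operatorname{vol}(S)$ up to an additive $\operatorname{poly}(s)$, although this logarithm can be exponentially large.

In the other direction, deciding whether strict polynomial inequalities have a solution in the open cube is complete for the existential theory of the reals [18]. The solution set is open, so it is nonempty exactly when its volume is positive. Approximating the volume within any finite factor is therefore at least as hard as deciding $\Sigma_1$ sentences.

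## 6 Conclusion

We showed that the volume of a semialgebraic subset of the cube can be approximated with relative error at a fixed level of the real polynomial hierarchy, and hence in polynomial space. Complex critical values locate the nodes of an accurate quadrature rule. Maxima under random parity constraints then serve both to encode the nodes and to sum their weights. The result classifies the problem, and we make no claim that the algorithm is practical. We have not determined the exact level of oracle needed, which lies between one and four, and we have not treated sets whose descriptions contain quantifiers.

## References

1. L. Ahlfors. An extension of Schwarz's lemma. *Trans. AMS* 43, 1938.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
3. V. Belle, G. Van den Broeck, A. Passerini. Hashing-based approximate probabilistic inference in hybrid domains. *UAI*, 2015.
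4. M. Benedikt, L. Libkin. Aggregate operators in constraint query languages. *J. Comput. Syst. Sci.* 64, 2002.
5. G. Binyamini, D. Novikov. Complex cellular structures. *Ann. of Math.* 190, 2019.
6. D. Chistikov, R. Dimitrova, R. Majumdar. Approximate counting in SMT and value estimation for probabilistic programs. *Acta Informatica* 54, 2017.
7. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.
8. S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. *ICML*, 2013. arXiv:1302.6677.
9. P. Griffiths, W. Schmid. Locally homogeneous complex manifolds. *Acta Math.* 123, 1969.
10. D. Henrion, J. B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. *SIAM Review* 51, 2009.
11. M. Karpinski, A. Macintyre. Approximating the volume of general Pfaffian bodies. *LNCS* 1261, 1997.
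12. P. Koiran. Approximating the volume of definable sets. *FOCS*, 1995.
13. E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30, 2000.
14. P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. *ISSAC*, 2019.
15. A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
16. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13, 1992.
17. C. Sabbah, C. Schnell. Degenerating complex variations of Hodge structure in dimension one. arXiv:2206.08166, 2022.
18. M. Schaefer, D. Štefankovič. Beyond the existential theory of the reals. *Theory Comput. Syst.* 68, 2024. arXiv:2210.00571.
19. C. Simpson. Harmonic bundles on noncompact curves. *J. AMS* 3, 1990.
20. L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.* 14, 1985.
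21. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
22. C. Voisin. *Hodge Theory and Complex Algebraic Geometry I, II.* Cambridge University Press, 2002–2003.

## A Appendix: Proofs

*Proof of Proposition 3.* Rescale to the unit disc, with $z_0=0$. The primitive cohomology is a polarized variation of Hodge structure of rank at most $D^m$. We use its standard structure equations [9, 17, 19]. The flat connection is
$$\nabla^h+A\,dz+A^*d\bar z,$$
where $\nabla^h$ is the Chern connection of the Hodge metric on $\bigoplus H^{p,q}$, and $A$ is a holomorphic endomorphism that lowers $p$ by one. The curvature of $\nabla^h$ is $-[A,A^*]\,dz\wedge d\bar z$.

Write $|\cdot|$ for the Hilbert–Schmidt norm. Wherever $A\ne0$, the curvature inequality for the holomorphic section $A$ gives
$$\partial_z\partial_{\bar z}\ln|A|^2\ \ge\ \frac{\operatorname{tr}([[A,A^*],A]A^*)}{|A|^2}=\frac{|[A,A^*]|^2}{|A|^2}.$$
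Let $\Gamma$ act on $H^{p,q}$ as multiplication by $p$. Then $[\Gamma,A]=-A$, so $\operatorname{tr}(\Gamma[A,A^*])=-|A|^2$. Since $|\Gamma|^2\le m^2D^m$, the Cauchy–Schwarz inequality gives
$$\partial_z\partial_{\bar z}\ln|A|^2\ge\frac{|A|^2}{m^2D^m}.$$
By Ahlfors' lemma [1], $|A|^2\le2m^2D^m(1-|z|^2)^{-2}$.

A nonzero flat section $\alpha$ satisfies $|d\ln\|\alpha\|_z|\le2|A|\,|dz|$. Along a radius of length at most $1/2$, the change in $\ln\|\alpha\|_z$ is thus at most $2\sqrt2\operatorname{artanh}(1/2)\,mD^{m/2}<2mD^{m/2}$. $\square$

For $a\in\mathbb R^j$, let $V_j(a)\in[0,1]$ be the $(n-j)$-dimensional volume of $\{y:(a,y)\in\Omega\}$. Thus $V_0=\operatorname{vol}(\Omega)$, $V_n$ is the indicator of $\Omega$, and $V_j(a)=\int_0^1V_{j+1}(a,z)\,dz$. For $j<n$, put
$$\rho_a(z)=\min\{1,\operatorname{dist}(z,C(a))\}.$$

**Lemma 3** (growth of slice volumes). *Let $\eta$ and $\sigma$ have the form $2^{-2^t}$ with $t$ polynomially bounded. There is an integer $B=2^{\mathrm{poly}}$ with the following property. Let $j<n$, $a\in[0,1]^j$, $z_0\in[0,1]$ and $\rho=\rho_a(z_0)\ge\sigma$. Then $V(z)=V_{j+1}(a,z)$ extends holomorphically from $(z_0-\rho,z_0+\rho)$ to the disc $|z-z_0|<\rho$, and $|V(z)|\le2^B$ for $|z-z_0|\le\rho/2$.*

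*Proof.* We write $V'$ as the integral of a holomorphic form over a cycle, bound the form and the cycle, and connect the two bounds by Proposition 3. Let $m=n-j-1$.

*Setup.* On $\{F>0\}$ the signs of all the $f_i$ are locally constant, and hence so is membership in $S$. Since $g\ge0$ implies $F\ge\eta$, the set $S\cap\{g\ge0\}$ is compact, and it is open in $\{g\ge0\}$.

All bounds will be uniform over
$$\mathcal K=\{(a,z)\in[0,1]^j\times\mathbb C:\ |z|\le2,\ \operatorname{dist}(z,C(a))\ge\sigma/2\}.$$
This set has a short $\Pi_1$ definition, and it contains $(a,z)$ whenever $|z-z_0|\le\rho/2$. An isolated zero of a square holomorphic system persists under small perturbations. So every point of $C(a)$ is close to a point of $C(a')$ for all $a'$ near $a$, and therefore $\mathcal K$ is compact.

If $m=0$, then $g(a,\cdot)$ has no zero in the interval, and $V$ is constant. If $m=1$, the $D$ roots of $g(a,z,\cdot)$ are simple throughout the disc, so they are holomorphic in $z$. The slice is a union of intervals, and $V$ is a fixed signed sum of some of these roots. The leading coefficient is $-\eta$, so the roots are bounded over $\mathcal K$. By Proposition 2 they have a moderate bound. From now on, let $m\ge2$.

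*The derivative is a period.* Let $G_z(y_0,y)$ be the homogenization of $g(a,z,\cdot)$ in degree $D$, and let $X_z\subset\mathbb{CP}^m$ be its zero set. At $y_0=0$ we have $\partial G_z/\partial y_i=-\eta Dy_i^{D-1}$ for $i\ge1$, so $X_z$ is smooth at infinity. It is smooth everywhere if $z\notin C(a)$, and in particular over the whole disc.

For real $z$ in the disc, the slice of $\Omega$ has the compact smooth boundary
$$\gamma_z=\{y\in\mathbb R^m:(a,z,y)\in S,\ g(a,z,y)=0\}.$$
It moves by an isotopy as $z$ varies. Its class in $H_{m-1}(X_z)$ is therefore the parallel transport of the class of $\gamma=\gamma_{z_0}$. With a suitable orientation,
$$V'(z)=\int_{\gamma_z}\frac{\partial_zg}{|\nabla_yg|}\,d\mathrm{area}=\int_{\gamma_z}\omega_z,\qquad \omega_z=\operatorname{Res}\frac{\partial_zg\;dy_1\wedge\dots\wedge dy_m}{g}. \tag{2}$$
The degree of $\partial_zg$ in $y$ is at most $d_0\le D-m-1$. Hence $\omega_z$ is a holomorphic form of top degree on all of $X_z$, and so it is harmonic and primitive. It depends holomorphically on $z$. Transporting $\gamma$ over the disc extends (2), and with it $V$, holomorphically.

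*The form.* Let $N_z$ be the homogenization of $\partial_zg$ in degree $D-m-1$. Up to a normalizing factor $2^{O(m)}$, the Fubini–Study norm of $\omega_z$ at a point $[\mathbf y]\in X_z$ is
$$|N_z(\mathbf y)|\,|\mathbf y|^m/|\nabla G_z(\mathbf y)|.$$
This is continuous on the compact set of triples $(a,z,[\mathbf y])$ with $(a,z)\in\mathcal K$ and $[\mathbf y]\in X_z$, so it is bounded. On the dense affine part $\mathbf y=(1,y)$ it has a short definition, because there $N_z=\partial_zg$ and $\nabla G_z=(Dg-y\cdot\nabla_yg,\ \nabla_yg)$. By Proposition 2 it has a moderate upper bound. The volume of $X_z$ is $D\pi^{m-1}/(m-1)!$. Hence there is a moderate $\Lambda_1$ such that, throughout $\mathcal K$,
$$\|\omega_z\|_z\le\Lambda_1. \tag{3}$$

*The cycle.* Put $X=X_{z_0}$. We claim that there is a moderate $\Lambda_2$ such that every smooth closed $(m-1)$-form $\alpha$ on $X$ satisfies
$$\Big|\int_\gamma\alpha\Big|\le\Lambda_2\|\alpha\|_{L^2(X)}. \tag{4}$$
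Let $Q$ be the ball $|y|\le n+2$ in $\mathbb C^m$, with the Euclidean metric. By compactness and Proposition 2, there are moderate $\lambda\le1\le\Lambda$, uniform over $\mathcal K$, with $|\nabla_yg|\ge\lambda$ on $X\cap Q$ and $\|\nabla_y^2g\|\le\Lambda$ on $Q$. For $y,y'\in X\cap Q$, Taylor's formula shows that the component of $y'-y$ normal to $X$ at $y$ has length at most $\Lambda|y'-y|^2/(2\lambda)$.

Let $\tau=\lambda/(2\Lambda)$, and let $U$ be the open $\tau$-neighborhood of $\gamma$ in $\mathbb C^m$. For a point of $U$, all nearest points of $X$ lie in $Q$. Two such nearest points $y,y'$ satisfy $|y'-y|^2\le\tau\Lambda|y'-y|^2/\lambda$ by the preceding bound, so they coincide. This defines a projection $\operatorname{pr}:U\to X\cap Q$.

The second fundamental form of $X\cap Q$ has norm at most $\Lambda/\lambda$. On normal vectors shorter than $\tau$, the differential of the normal exponential map thus has singular values in $[1/2,3/2]$. It follows that $\operatorname{pr}$ is smooth, that $\|d\operatorname{pr}\|\le2$, and that
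$$\int_U|\operatorname{pr}^*\alpha|\le2^{3m}\int_{X\cap Q}|\alpha|.$$

For $v$ in the ball $B_\tau\subset\mathbb C^m$ of radius $\tau$, the cycle $\gamma+v$ is homotopic to $\gamma$ in $U$. Hence $\int_\gamma\alpha=\int_{\gamma+v}\operatorname{pr}^*\alpha$. Averaging over $v$ gives
$$\Big|\int_\gamma\alpha\Big|\le\frac{\operatorname{area}(\gamma)}{\operatorname{vol}(B_\tau)}\;2^{3m}\int_{X\cap Q}|\alpha|.$$
Every axis-parallel line meets $\gamma\subset[0,1]^m$ in at most $D$ points, so $\operatorname{area}(\gamma)\le mD$. Passing to the Fubini–Study metric on $Q$ changes the last integral by a factor of at most $n^{O(n)}$. The Cauchy–Schwarz inequality now gives (4).

*Combining the bounds.* Let $|z-z_0|\le\rho/2$. Transport the class of $\omega_z$ to $z_0$, and apply (4) to its harmonic representative. By (2), Proposition 3 and (3),
$$|V'(z)|\le\Lambda_2\|\omega_z\|_{z_0}\le\Lambda_2\exp(2mD^{m/2})\Lambda_1.$$
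This bound is moderate, because $D^{m/2}\le2^{\mathrm{poly}}$. Since $|V(z_0)|\le1$ and $\rho\le1$, the lemma follows. $\square$

*Proof of Lemma 1.* We choose the parameters, bound the error in one coordinate, and then add up the errors.

*Parameters.* The set $S$ has nonempty interior. By Proposition 2, the supremum of the radii of balls inside $S$ is moderate. So $\operatorname{vol}(S)\ge v_0$ for a moderate $v_0\le 1$ that depends only on $s$. Put $\epsilon_0=2^{-b}$.

A nonzero integer polynomial $F$ of degree at most $d_0$ satisfies, for $0<\beta<1$,
$$\operatorname{vol}\{x\in[0,1]^n:\ |F(x)|<(\beta/2d_0)^{nd_0}\}\le n\beta.$$
This follows by induction on $n$, the case $n=0$ being clear. Apply the hypothesis to the leading coefficient in $x_n$, and discard the values of $x_n$ within $\beta/2d_0$ of a complex root, which have measure at most $\beta$.

On $S\setminus\Omega$ we have $F\le(n+1)\eta$. Taking $\beta=\epsilon_0v_0/(3n)$, we can therefore choose a moderate $\eta=2^{-2^t}$ with
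$$\operatorname{vol}(S\setminus\Omega)\le\epsilon_0v_0/3. \tag{5}$$
Next, choose a moderate $\sigma=2^{-2^{t'}}$ with $18n\sigma D^n\le\epsilon_0v_0/3$. Take $B$ from Lemma 3 and put $d=B+\log_2(1/\sigma)$. Let $M$ be the least power of two such that
$$\kappa:=400d^4/M\le\epsilon_0/(9n),$$
and put $E=\log_2(M/\sigma)$. Both $M$ and $E$ have polynomially many bits. All these choices are given by fixed polynomials in $s$ and $b$.

*Formulas.* The relation $z\in Y(a)$ has a short $\Sigma_1$ definition, which quantifies over $c$, a critical point, and the bits of $u$ and $e$. So $\mathcal N$ has one too. The number $x_j^+$ is an element of $Y(x_1,\dots,x_{j-1})$ above $x_j$ with no element in between. This is a conjunction of a $\Sigma_1$ and a $\Pi_1$ condition, so the graph of $w$ has a short $\Sigma_2$ definition.

*Variation of a slice volume.* Fix $j<n$ and $a\in[0,1]^j$, and write $V=V_{j+1}(a,\cdot)$ and $\rho=\rho_a$. Call $z\in[0,1]$ *good* if $\rho(z)\ge\sigma$.

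For good $z$, let $I_z=[z-\rho(z)/8,\,z+\rho(z)/8]$, and let $R$ be the Taylor polynomial of $V$ at $z$ of degree $d$. By Lemma 3 and Cauchy's estimates,
$$|V-R|\le2^B\sum_{i>d}4^{-i}\le\sigma\quad\text{on }I_z.$$
Let $\mu=\max_{I_z}|R|$. Markov's inequality for polynomials gives $|R'|\le8d^2\mu/\rho(z)$ on $I_z$. Thus $|R|\ge\mu/2$ on a subinterval of length $\rho(z)/(16d^2)$, and so $\mu\le32d^2\rho(z)^{-1}\int_{I_z}|R|$. Since $V'(z)=R'(z)$ and $V\ge0$, we obtain
$$\rho(z)|V'(z)|\le\frac{256d^4}{\rho(z)}\int_{I_z}(V(u)+\sigma)\,du. \tag{6}$$

The function $\rho$ is 1-Lipschitz. If $u\in I_z$, then $\rho(z)\ge8\rho(u)/9$ and $|z-u|\le\rho(u)/7$. For each $u$, the integral of $1/\rho(z)$ over all such $z$ is therefore at most $9/28$. All the $I_z$ lie in $[-1/8,9/8]$, and $V$ vanishes outside $[0,1]$. Integrating (6) and exchanging the integrals gives
$$\int_{\text{good}}\rho(z)|V'(z)|\,dz\le100d^4\,(V_j(a)+2\sigma). \tag{7}$$

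*Mesh of the partition.* Let $J$ be a closed interval between consecutive points of $Y(a)$. Let $z\in J$ and $r=\max\{\rho(z),\sigma\}$. There is a $c\in C(a)\cup\{0\}$ with $|z-\operatorname{Re}c|\le r$; if $\rho(z)=1$, take $c=0$. Choose $e$ with $2r/M\le2^{-e}<4r/M$, so that $0\le e\le E$.

The grid $\{\operatorname{Re}c+u2^{-e}:|u|\le M\}$ spans an interval containing $[z-r,z+r]$, and it has no point in the interior of $J$. Hence
$$|J|\le\frac4M\max\{\rho(z),\sigma\}\quad\text{for every }z\in J. \tag{8}$$

*Error in one coordinate.* Let $z_J$ be the left endpoint of $J$. If every point of $J$ is good, then (8) gives
$$\Big||J|\,V(z_J)-\int_JV\Big|\le|J|\int_J|V'|\le\frac4M\int_J\rho\,|V'|.$$
Otherwise (8) gives $|J|\le\sigma$, so $J$ lies within $2\sigma$ of $C(a)$. Such intervals have total length at most $4\sigma D^n$. Each contributes an error of at most its length, because $0\le V\le1$. Together with (7), this yields
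$$\Big|\sum_J|J|\,V_{j+1}(a,z_J)-V_j(a)\Big|\le\kappa V_j(a)+6\sigma D^n. \tag{9}$$

*Total error.* Let $W_j$ be the sum of $V_j(x_1,\dots,x_j)\prod_{i\le j}(x_i^+-x_i)$ over all tuples with $x_i\in Y(x_1,\dots,x_{i-1})\setminus\{1\}$. Then $W_0=\operatorname{vol}(\Omega)$. Also $W_n=W$, since $\Omega\subset(0,1)^n$. For each $j$ the products sum to one, so (9) gives
$$|W_{j+1}-W_j|\le\kappa W_j+6\sigma D^n.$$
Since $(1+\kappa)^n\le3$, induction on $j$ gives
$$|W-W_0|\le3n(\kappa W_0+6\sigma D^n)\le\tfrac23\,\epsilon_0\operatorname{vol}(S).$$
Adding (5) completes the proof. $\square$

*Proof of Lemma 2.* For nodes $x,y$, write $d(x,y)=|P(x)\triangle P(y)|\le2^\ell$.

*Profiles separate nodes.* Let $x\ne y$, and assume by symmetry that $\Delta=y_j-x_j>0$ for some $j$. Start at $y_j$ and pass through $Z$ in increasing order for as long as the steps are at most $2\Delta$. We stop at some $z\in Z$ with
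$$Z\cap(z,z+2\Delta]=\emptyset,\qquad 0<z-x_j<2K\Delta.$$
Choose $e$ with $\Delta/2<2^e\le\Delta$, and let $h=\lfloor(z-x_j)/2^e\rfloor$. Then $(j,e,h)$ is a test, and it belongs to $P(x)$. If it also belonged to $P(y)$, some $z'\in Z$ would satisfy $|(z'-y_j)-(z-x_j)|<\Delta$. This means $z<z'<z+2\Delta$, a contradiction. So $d(x,y)\ge1$.

*Equal sketches halve the distance.* Fix nodes $x,x',y$ with $d(x,x')>d(x,y)/2$. Put $U=P(x)\triangle P(y)$, $U'=P(x')\triangle P(y)$ and $L=|U\cup U'|$. Then
$$|U\triangle U'|=d(x,x'),\qquad 1\le L\le d(x,y)+d(x,x')<3d(x,x').$$
Choose $i\le\ell+1$ with $2L\le2^i<4L$, and let $H$ be a random cell of level $i$. By pairwise independence, each $u\in U\triangle U'$ is the only element of $H\cap(U\cup U')$ with probability at least $2^{-i}(1-L2^{-i})\ge1/(8L)$.

These events are disjoint, and in each of them $H$ meets exactly one of $U$ and $U'$. So for each $t$, the bits $\operatorname{sk}(x\mid y)_{i,t}$ and $\operatorname{sk}(x'\mid y)_{i,t}$ differ with probability at least $1/24$. The two sketches are thus equal with probability at most $\exp(-T/24)$. There are at most $K^{3n}$ triples of nodes. By a union bound, with probability at least $1-\delta/2$, all of them satisfy
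$$\operatorname{sk}(x\mid y)=\operatorname{sk}(x'\mid y)\ \Longrightarrow\ d(x,x')\le d(x,y)/2. \tag{10}$$

*Injectivity.* Each $y_{j+1}$ in (1) exists, because $x$ is a candidate. Under (10) we have $d(x,y_{j+1})\le d(x,y_j)/2$. Hence $d(x,y_{\ell+1})<1$, which forces $y_{\ell+1}=x$. The code determines $y_1,\dots,y_{\ell+1}$ in turn, so it determines $x$.

*Definability.* The relation $u\in P(x)$ is $\Sigma_1$. So the statement that a given sketch bit equals one is $\Sigma_2$. The relation $\operatorname{sk}(x\mid y)=c$ and its negation are Boolean combinations of polynomially many such statements, and both have $\Pi_3$ formulas of polynomial length.

Now $\operatorname{code}(x)=(c_0,\dots,c_\ell)$ holds exactly when $x\in\mathcal N$ and there are $y_0,\dots,y_{\ell+1}\in\mathcal N$ such that:

- no node precedes $y_0$;
- $\operatorname{sk}(x\mid y_j)=c_j$ and $\operatorname{sk}(y_{j+1}\mid y_j)=c_j$ for all $j\le\ell$;
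- for all $j\le\ell$, every node $z$ that precedes $y_{j+1}$ has $\operatorname{sk}(z\mid y_j)\ne c_j$.

Each of these conditions is $\Pi_3$, and all the $y_j$ are quantified in one existential block. The result is a $\Sigma_4$ formula of polynomial length. $\square$

*Proof of Theorem 3.* Run Algorithm 1 with $\epsilon=2^{-b}$ and $\delta=1/2$, with two changes. In line 3, try all choices of the cells until the code is injective. Such a choice exists by Lemma 2, and injectivity is a sentence with a bounded number of blocks. In line 7, compute $\sum_c\widehat w(c)$ exactly by going through all strings $c$.

All strings, integers and sentences involved have length $\operatorname{poly}(s,b)$. By Proposition 2, the sentences can be decided in polynomial space. The only errors come from quadrature and rounding, and they are bounded as in the proof of Theorem 1. $\square$
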